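\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\noindent{\LARGE\textbf{Image classification without smoothness: minimax rates for convolutional neural networks under a monotone hierarchical max-pooling model}\par}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Convolutional neural networks (CNNs) achieve dimension-free rates in the hierarchical max-pooling model if the functions which combine the evidence from four subimages are smooth. We show that smoothness can be dropped when these functions are monotone and the pixels satisfy a density condition. With $n$ observations and $N$ possible positions of the object, the minimax excess risk is of exact order $(\log^3(N+1)/n)^{1/4}$ at level one and $(\log^4(N+1)/n)^{1/5}$ at every higher level. Thus composing discontinuous functions costs one dimension, however deep the hierarchy is. If the object fills an image of $D$ independent pixels, the exact order is $(D^3/n)^{1/5}$ for $n\geq D^6$. These rates are attained by minimising the cross-entropy loss over a class of CNNs with no limit on the number of weights.
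\end{abstract}

\section{Introduction}
Convolutional neural networks (CNNs) classify images accurately although the number of pixels is far too large for classical nonparametric theory. One explanation is the hierarchical max-pooling model of Kohler, Krzy\.zak and Walter (2022). Here the a posteriori probability is the maximum of a local score over all positions in the image, and the score is built up in $l$ levels by functions of four variables. If these functions have smoothness $p\geq1$, least squares CNNs achieve the rate $n^{-p/(2p+4)}$ up to logarithms. Kohler and Langer (2020) proved dimension-free rates for the cross-entropy loss, and Kohler, Krzy\.zak and S\"anger (2024) treated stochastic gradient descent. Zhang, Shi and Zhou (2024) obtained nearly optimal cross-entropy rates for general compositions of H\"older functions and maxima.

All these results use smoothness to carry an error from one level to the next. For $p<1$ the effective smoothness decays geometrically with the number of levels (Schmidt-Hieber (2020), Zhang, Shi and Zhou (2024)), and for discontinuous functions nothing remains. However, the idea behind the model is that an object is recognised from its parts. This does not suggest smoothness, since a rule like ``three of the four parts are clearly visible'' has jumps. It suggests \emph{monotonicity}: more evidence for a part should not make the object less likely. We ask whether this property alone gives a dimension-free rate.

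The theory of shape constraints does not answer this question. Monotone functions of $D$ variables can only be learned at the rate $n^{-1/D}$, see Gao and Wellner (2007) and Dudley (2014) for the entropy, Han et al.\ (2019) for regression and Han (2021) for classification. Even constant accuracy needs a sample size exponential in $\sqrt D$ (cf.\ Black (2023)). In our setting $D=4^l$. Better rates are known for additive and index models, whose unknown components are univariate (e.g., Chen and Samworth (2016)). A maximum over $N$ instances multiplies a finite VC dimension by a factor of order at most $\log N$ (Sabato and Tishby (2012)), but our classes have infinite VC dimension. We know of no earlier minimax rates for compositions of unknown multivariate monotone functions.

In this paper we determine the minimax rate in the monotone model, up to constants, jointly in the sample size and the image size. The exponent is $1/4$ for $l=1$ and $1/5$ for all $l\geq2$. If the object fills the image, we also find the exact dependence on its size, and we give a linear-time estimate with exponent $1/6$. The main idea is to follow the \emph{distribution} of each intermediate score through the hierarchy. A monotone function of independent inputs may be arbitrarily unstable pointwise, but its distribution is stable.

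\section{Problem Setting}
\subsection{Image classification}
Let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent and identically distributed in $[0,1]^{d_1\times d_2}\times\{-1,1\}$, let $n\geq2$, and set $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$. Put $\sgn(z)=1$ for $z>0$ and $\sgn(z)=-1$ otherwise, and let $\varphi(z)=\log(1+e^{-z})$. For a real-valued function $h$ we write
\[
\E(h)=\PROB\{\sgn h(\bX)\neq Y\},\quad
\E^\varphi(h)=\EXP\varphi(Yh(\bX)),\quad
\E_n^\varphi(h)=\frac1n\sum_{i=1}^n\varphi(Y_ih(\bX_i)).
\]
The first two risks are minimised by $f^*=2\eta-1$ and $f^*_\varphi=\log(\eta/(1-\eta))$. The \emph{excess risk} is
\[
\E(h,f^*)=\E(h)-\E(f^*)=\EXP\big\{|f^*(\bX)|\cdot\one\{\sgn h(\bX)\neq\sgn f^*(\bX)\}\big\},
\]
and the \emph{excess $\varphi$-risk} is $\E^\varphi(h,f_\varphi^*)=\E^\varphi(h)-\E^\varphi(f^*_\varphi)$. Throughout, $c_1,c_2,\dots$ are positive absolute constants.

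\subsection{Monotone hierarchical max-pooling model}
Let $l\in\N$ with $2^l\leq\min\{d_1,d_2\}$. A \emph{window} $w$ is a square of $2^l\times2^l$ pixels inside the image, and $\bx_w$ is the corresponding subimage. The number of pixels in a window and the number of windows are
\[
D=4^l\qquad\text{and}\qquad N=(d_1-2^l+1)\cdot(d_2-2^l+1).
\]
Repeated division of a window into quadrants gives a tree. Its leaves are the pixels and have height $0$. Each of its $(D-1)/3$ inner nodes $v$ is a block of pixels with four children $v1,\dots,v4$.

\begin{definition}
A Borel function $g:[0,1]^4\to[0,1]$ is \textbf{monotone} if each argument has a fixed direction, that is, $g$ is either nondecreasing in it for all values of the other arguments or nonincreasing in it for all such values.
\end{definition}

\begin{definition}\label{de2}
A function $f:[0,1]^{2^l\times2^l}\to[0,1]$ satisfies a \textbf{monotone hierarchical model of level $l$} if $f=f_{\mathrm{root}}$, where $f_v(\bx)=x_v$ for leaves and
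\[
f_v=g_v(f_{v1},f_{v2},f_{v3},f_{v4})
\]
with monotone $g_v$ for inner nodes. In this case $m(\bx)=\max_wf(\bx_w)$ satisfies a \textbf{monotone hierarchical max-pooling model of level $l$}. We denote the classes of all such $f$ and $m$ by $\mathcal H$ and $\M$.
\end{definition}

This is Definition 4 of Kohler and Langer (2020) with monotonicity in place of smoothness. Examples of $g_v$ are minima, majority votes and linear filters with weights of any sign followed by a monotone activation with values in $[0,1]$. Since $f$ may favour bright pixels in some places and dark pixels in others, $m$ need not be monotone in any pixel. Note that
\begin{equation}\label{closed}
\psi\circ m\in\M\quad\text{for all }m\in\M\text{ and all nondecreasing }\psi:[0,1]\to[0,1].
\end{equation}

\subsection{Convolutional neural networks}
For $\beta>0$ let $\mathcal F_\beta$ be the set of all functions $\beta\cdot(2m-1)$, where $m\in\M$ and every $g_v$ in Definition \ref{de2} is computed by a ReLU network. Depth, width and weights are unrestricted. By Lemma 5 in Kohler, Krzy\.zak and Walter (2022), each such function is computed by a CNN with bias terms and global max-pooling. Our estimate is a measurable choice of
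\begin{equation}\label{est}
\hat f_{n,\beta}\in\argmin_{h\in\mathcal F_\beta}\E_n^\varphi(h).
\end{equation}
We show in Section 4 that the minimum is attained.

\section{Main Result}
We make one assumption on the labels and one on the images.

\begin{ass}\label{a1}
The a posteriori probability $\eta$ belongs to $\M$.
\end{ass}

\begin{ass}\label{a2}
There is an $A\geq1$ such that, for every window $w$, the conditional distribution of $\bX_w$ given all pixels outside $w$ has almost surely a density on $[0,1]^{D}$ with values in $[1/A,A]$.
\end{ass}

Independent uniform pixels satisfy Assumption \ref{a2} with $A=1$. Gibbs fields with bounded interactions of finite range satisfy it with an $A$ which depends on $l$ and the interactions, but not on the image size. Set
\[
\alpha=\begin{cases}3&\text{if }l=1,\\4&\text{if }l\geq2,\end{cases}
\qquad
\rho_n=\min\left\{1,\left(\frac{\log^\alpha(N+1)}{n}\right)^{\frac1{\alpha+1}}\right\}.
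\]

\begin{theorem}\label{th1}
\textbf{a)} Under Assumptions \ref{a1} and \ref{a2} we have
\begin{align*}
\EXP\{\E(\hat f_{n,1/n},f^*)\}&\leq c_1\cdot A^{8/5}D^{9/5}\cdot\rho_n,\\
\EXP\{\E^\varphi(\hat f_{n,\log n},f_\varphi^*)\}&\leq c_1\cdot A^{8/5}D^{9/5}\cdot(\log n)\cdot\rho_n.
\end{align*}
\textbf{b)} Let $\bX$ be uniformly distributed. For all $n,l,d_1,d_2$ and every estimate $\hat f_n$ there is an $\eta\in\M$ with values in $\{0,1\}$ for which both $\EXP\{\E(\hat f_n,f^*)\}$ and $\EXP\{\E^\varphi(\hat f_n,f_\varphi^*)\}$ are at least $c_2\cdot\rho_n$.
\end{theorem}

For a single window we can also determine the dependence on the level.

\begin{theorem}\label{th2}
Let $d_1=d_2=2^l$ with $l\geq2$, and let $\bX$ be uniformly distributed.

\noindent\textbf{a)} Under Assumption \ref{a1}, both bounds of Theorem \ref{th1} a) hold with $c_3\cdot(D^3/n)^{1/5}$ in place of $c_1\cdot A^{8/5}D^{9/5}\cdot\rho_n$.

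\noindent\textbf{b)} For $n\geq D^6$, Theorem \ref{th1} b) holds with $c_4\cdot(D^3/n)^{1/5}$ in place of $c_2\cdot\rho_n$.
\end{theorem}

\begin{remark}
For $l=N=1$ we recover the known rate $n^{-1/4}$ for monotone functions of four variables. At level two the Bayes decision boundary can be the graph of such a function, which accounts for a fifth dimension. Further levels do not change the exponent. It equals the exponent $p/(2p+4)$ of the smooth model for $p=4/3$. The distributions in the lower bounds are noise-free, so the margin condition of Kohler and Langer (2020, Assumption 2) brings no improvement here.
\end{remark}

\begin{remark}
The two risks use different output ranges. For $\beta=1/n$ the loss is almost linear on $[-\beta,\beta]$, and this avoids the square root in the usual comparison of the two excess risks. For the excess $\varphi$-risk our bounds differ by a factor $\log n$. We do not claim that the power of $D$ in Theorem \ref{th1} a) is optimal.
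\end{remark}

\begin{remark}
Neither a condition on $\bX$ nor the disjointness of the four blocks can be omitted. For every Borel set $B$ the function
\[
g_B(u,u')=\one\{u>u'\}+\one\{u=u'\in B\}
\]
is monotone. If $l=N=1$ and two pixels are always equal, the label can therefore be any Borel function of their common value. Then no rate is possible (Devroye, Gy\"orfi and Lugosi (1996), Chapter 7).

Next, interleaving the binary digits of four numbers is monotone, so some $f\in\mathcal H$ is injective on $[0,1)^D$. If a block could be used twice, $g_B(f,f)$ would be the indicator of an arbitrary Borel subset of $[0,1)^D$. Our theorems thus fail for general composition models, even for uniform $\bX$.
\end{remark}

We do not know how to compute \eqref{est} efficiently. For a single window, the following layerwise estimate needs only $O(nD)$ operations and has a slightly worse exponent. Let $n\geq l$, split off $l$ subsamples of size $n'=\lfloor n/l\rfloor$, and set $K=\lceil (n')^{1/6}\rceil$. For leaves put $\hat u_v(\bx)=x_v$. For a node $v$ of height $k=1,\dots,l$ partition the images into cells according to
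\[
(\lfloor K\hat u_{v1}\rfloor,\dots,\lfloor K\hat u_{v4}\rfloor).
\]
Let $\hat u_v(\bx)$ be the proportion of labels $1$ among those images of the $k$-th subsample which lie in the cell of $\bx$, and $1/2$ if there are none. Related bottom-up methods were used by Schapire (1994) for Boolean read-once formulas and by Malach and Shalev-Shwartz (2018) for a generative image model.

\begin{theorem}\label{th3}
Let $d_1=d_2=2^l$, let $\bX$ be uniformly distributed and suppose Assumption \ref{a1} holds. Then
\[
\EXP\{\E(2\hat u_{\mathrm{root}}-1,f^*)\}\leq2\cdot\EXP|\hat u_{\mathrm{root}}(\bX)-\eta(\bX)|\leq c_5\cdot D^{3/2}\cdot(l/n)^{1/6}.
\]
\end{theorem}

\noindent\textbf{On the proof.} The upper bounds in Theorems \ref{th1} and \ref{th2} reduce to a statement about level sets. Let $\mathcal C=\{\{m>t\}:m\in\M,t\in\R\}$ and
\[
\Delta_n=\sup_{C\in\mathcal C,\;y\in\{-1,1\}}\Big|\frac1n\sum_{i=1}^n\one\{\bX_i\in C,Y_i=y\}-\PROB\{\bX\in C,Y=y\}\Big|.
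\]
Expectations of $\Delta_n$ are understood as outer expectations.

\begin{lemma}\label{oracle}
Under Assumption \ref{a1} we have for every $\beta>0$
\[
\E(\hat f_{n,\beta},f^*)\leq8\Delta_n+\beta/4
\qquad\text{and}\qquad
\E^\varphi(\hat f_{n,\beta},f^*_\varphi)\leq4\beta\Delta_n+e^{-\beta}.
\]
\end{lemma}

Sections 4 and 5 provide the bound on $\Delta_n$. The appendix contains the lower bounds and all remaining proofs.

\section{Approximation error}
We first note that the restriction to ReLU networks costs nothing on the sample. The construction is a variant of the min-max networks of Sill (1998).

\begin{lemma}\label{interp}
For every $m\in\M$ some $h\in\mathcal F_\beta$ agrees with $\beta\cdot(2m-1)$ at $\bX_1,\dots,\bX_n$. Moreover, the minimum in \eqref{est} is attained.
\end{lemma}

\begin{proof}
Computing $m(\bX_1),\dots,m(\bX_n)$ requires $g_v$ only on a finite set $S$. After reflecting arguments we may assume that $g_v$ is nondecreasing. The ReLU network
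\[
\tilde g_v(u)=\max_{s\in S}\Big(g_v(s)-\lambda\sum_{i=1}^4(s_i-u_i)_+\Big)_+
\]
is nondecreasing with values in $[0,1]$. For $u\in S$, the terms with $s\leq u$ equal $g_v(s)\leq g_v(u)$, and the others vanish if $\lambda$ is large. Hence $\tilde g_v=g_v$ on $S$.

By \eqref{closed}, the vectors $(m(\bX_i))_{i\leq n}$ with $m\in\M$ form a finite union of compact polytopes, one for each attainable weak ordering of the entries. This gives the second claim.
\end{proof}

The central step approximates the model from above and below by finitely many quantised models. A \emph{bracket} $[U^-,U^+]$ consists of all sets $U$ with $U^-\subseteq U\subseteq U^+$. Let $\mu$ be the Lebesgue measure on $[0,1]^D$, and let $\mathcal U=\{\{f>t\}:f\in\mathcal H,t\in\R\}$.

\begin{lemma}\label{brackets}
Let $K\in\N$.

\noindent\textbf{a)} The class $\mathcal U$ can be covered by at most $\exp(c_6DK^\alpha)$ brackets with
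\[
\mu(U^+)+\frac1N\leq(N+1)^{2D/K}\cdot\Big(\mu(U^-)+\frac1N\Big).
\]
\textbf{b)} It can also be covered by at most $\exp(c_6DK^\alpha)$ brackets with
\[
\mu(U^+\setminus U^-)\leq4\pi\sqrt D/K.
\]
\end{lemma}

In both parts we round the output of every node below the root to $K+1$ quantiles. In a) the tail probabilities are spaced geometrically, and the errors add up as in the basic composition theorem of differential privacy (cf.\ Dwork and Roth (2014)). This gives a \emph{relative} error, which is needed because max-pooling is sensitive to sets of measure $1/N$. In b) we use a discrete form of the squared sine density, which is known to minimise the Fisher information on an interval. A shift by one cell then has Hellinger distance $O(1/K)$, and the errors of the four children add in squares.

\section{Generalisation error}
Every set in $\mathcal C$ has the form $C(U)=\{\bx:\bx_w\in U\text{ for some }w\}$ with $U\in\mathcal U$. A union bound over the windows would cost a factor $N$. The next lemma avoids this.

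\begin{lemma}\label{pool}
Suppose Assumption \ref{a2} holds. If $U^-\subseteq U^+$ and $\mu(U^+)+1/N\leq(1+\epsilon)(\mu(U^-)+1/N)$, then
\[
\PROB\{\bX\in C(U^+)\setminus C(U^-)\}\leq e^4A^2D\cdot\epsilon.
\]
\end{lemma}

\begin{proof}
Put $q=\mu(U^-)$, so that $\mu(U^+\setminus U^-)\leq\epsilon(q+1/N)$. Consider the windows whose first pixel has both coordinates congruent to $1$ modulo $2^l$. They are pairwise disjoint, there are at least $N/D$ of them, and a given window $w$ meets at most four. We apply Assumption \ref{a2} successively to $w$ and to those which do not meet $w$. This gives
\[
\PROB\{\bX_w\in U^+\setminus U^-,\ \bX\notin C(U^-)\}\leq A\epsilon\Big(q+\frac1N\Big)\exp\Big(-\frac qA\Big(\frac ND-4\Big)\Big).
\]
The sum over $w$ is at most $e^4A\epsilon\,(Nq+1)\exp(-Nq/(AD))$. Now use $Nq+1\leq AD\exp(Nq/(AD))$.
\end{proof}

The following bound is a case of Theorem 2.3 in Han (2021). We prove it in the appendix because we need the dependence on $B$.

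\begin{lemma}\label{chain}
Let $B\geq1$. Assume that for each $\delta\in(0,1]$ the class $\mathcal C$ is covered by at most $\exp(B\delta^{-\alpha})$ brackets with $\PROB\{\bX\in C^+\setminus C^-\}\leq\delta$. Then $\EXP\Delta_n\leq c_7\cdot(B/n)^{1/(\alpha+1)}$.
\end{lemma}

\begin{theorem}\label{th4}
Under Assumption \ref{a2} we have $\EXP\Delta_n\leq c_8\cdot A^{8/5}D^{9/5}\cdot\rho_n$. In the setting of Theorem \ref{th2} we have $\EXP\Delta_n\leq c_8\cdot(D^3/n)^{1/5}$.
\end{theorem}

\begin{proof}
Use Lemma \ref{brackets} a) with $K=\lceil4e^4A^2D^2\log(N+1)/\delta\rceil$. Then
\[
(N+1)^{2D/K}\leq1+4D\log(N+1)/K,
\]
so by Lemma \ref{pool} the brackets $[C(U^-),C(U^+)]$ have width at most $\delta$. Hence Lemma \ref{chain} applies with $B=c_9A^{2\alpha}D^{2\alpha+1}\log^\alpha(N+1)$. Together with $\Delta_n\leq1$ this proves the first claim. For the second, Lemma \ref{brackets} b) with $K=\lceil4\pi\sqrt D/\delta\rceil$ gives $B=c_{10}D^3$.
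\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Black, H. (2023). Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions. arXiv:2310.12375.
\item Chen, Y. and Samworth, R. J. (2016). Generalized additive and index models with shape constraints. \emph{J. R. Stat. Soc. B} 78.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Dudley, R. M. (2014). \emph{Uniform Central Limit Theorems}, 2nd ed. Cambridge University Press.
\item Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9.
\item Gao, F. and Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. \emph{J. Multivariate Anal.} 98.
\item Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Ann. Statist.} 49. arXiv:1905.12823.
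\item Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. \emph{Ann. Statist.} 47.
\item Kohler, M., Krzy\.zak, A. and S\"anger, A. (2024). Learning of deep convolutional network image classifiers via stochastic gradient descent and over-parametrization. arXiv:2404.07128.
\item Kohler, M., Krzy\.zak, A. and Walter, B. (2022). On the rate of convergence of image classifiers based on convolutional neural networks. \emph{Ann. Inst. Statist. Math.} 74.
\item Kohler, M. and Langer, S. (2020). Statistical theory for image classification using deep convolutional neural networks with cross-entropy loss under the hierarchical max-pooling model. arXiv:2011.13602.
\item Malach, E. and Shalev-Shwartz, S. (2018). A provably correct algorithm for deep learning that actually works. arXiv:1803.09522.
\item Sabato, S. and Tishby, N. (2012). Multi-instance learning with any hypothesis class. \emph{J. Mach. Learn. Res.} 13.
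\item Schapire, R. E. (1994). Learning probabilistic read-once formulas on product distributions. \emph{Machine Learning} 14.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48.
\item Sill, J. (1998). Monotonic networks. \emph{Adv. Neural Inf. Process. Syst.} 10.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zhang, Z., Shi, L. and Zhou, D.-X. (2024). Classification with deep neural networks and logistic loss. \emph{J. Mach. Learn. Res.} 25.
\end{list}

\appendix
\section{FURTHER PROOFS}
\subsection{Proofs of Section 3}

\begin{proof}[Proof of Lemma \ref{oracle}]
Write $\hat f=\hat f_{n,\beta}$. For $h=\beta\cdot(2m-1)$ with $m\in\M$ we have
\[
\varphi(yh(\bx))=\varphi(-y\beta)+\int_{-\beta}^\beta y\varphi'(yt)\cdot\one\{h(\bx)>t\}\,dt.
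\]
Here $\{h>t\}\in\mathcal C$ and $|\varphi'(t)|+|\varphi'(-t)|=1$. Hence $\E^\varphi(h)-\E_n^\varphi(h)$ differs by at most $2\beta\Delta_n$ from a quantity which does not depend on $h$. Lemma \ref{interp} gives $\E_n^\varphi(\hat f)\leq\E_n^\varphi(h)$, so
\begin{equation}\label{basic}
\E^\varphi(\hat f)\leq\E^\varphi(h)+4\beta\Delta_n.
\end{equation}
By \eqref{closed}, $h$ may be any nondecreasing function of $\eta$ with values in $[-\beta,\beta]$.

First take $h=\beta\sgn f^*$. Then $f^*\cdot(h-\hat f)$ is nonnegative, and it is at least $\beta|f^*|$ where $\sgn\hat f\neq\sgn f^*$. Since $\varphi(z)-\log2+z/2=\log\cosh(z/2)\in[0,z^2/8]$, we get
\[
\E^\varphi(\hat f)-\E^\varphi(h)\geq\frac12\int f^*\cdot(h-\hat f)\,d\PROB_\bX-\frac{\beta^2}8\geq\frac\beta2\,\E(\hat f,f^*)-\frac{\beta^2}8.
\]
With \eqref{basic} this is the first claim.

Next let $h$ be $f_\varphi^*$ truncated at $\pm\beta$, and put $s=1/(1+e^\beta)$. The conditional excess $\varphi$-risk of $h$ vanishes where $s\leq\eta\leq1-s$. Where $\eta<s$ it equals
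\[
\eta\log\frac\eta s+(1-\eta)\log\frac{1-\eta}{1-s}\leq-\log(1-s)\leq e^{-\beta},
\]
and the case $\eta>1-s$ is symmetric. With \eqref{basic} this is the second claim.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th1} a) and \ref{th2} a)]
Combine Theorem \ref{th4} with Lemma \ref{oracle} for $\beta=1/n$ and $\beta=\log n$. The additional terms are at most $1/n$ and are absorbed by the constants.
\end{proof}

The lower bounds use a noise-free form of Assouad's lemma (cf.\ Tsybakov (2009)).

\begin{lemma}\label{assouad}
Fix $\PROB_\bX$ and a finite set $J$. Let $\eta_\sigma$, $\sigma\in\{0,1\}^J$, be functions with values in $\{0,1\}$, and let $E_j$, $j\in J$, be disjoint sets with $\eta_\sigma=\sigma_j$ on $E_j$. Assume that changing one entry of $\sigma$ always changes $\eta_\sigma$ on a set of probability at most $1/(2n)$. Then for every estimate there is a $\sigma$ for which both expected excess risks are at least $\frac{\log2}4\sum_{j}\PROB_\bX(E_j)$.
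\end{lemma}

\begin{proof}
Let $\sigma$ and $\sigma'$ differ only in entry $j$. With probability at least $1/2$ they give the same labels to $\bX_1,\dots,\bX_n$. The estimate is then the same under both, and each point of $E_j$ is misclassified under one of them. Averaged over all $\sigma$, the set $E_j$ therefore contributes at least $\PROB_\bX(E_j)/4$ to the expected risk. Finally, both minimal risks are zero, and $\E^\varphi(h)\geq(\log2)\cdot\E(h)$.
\end{proof}

As usual for monotone functions (cf.\ Han et al.\ (2019)), we place free bits on an antichain. For an integer $K\geq20$ and $\ba\in\N_0^{\alpha+1}$ write $|\ba|=a_1+\dots+a_{\alpha+1}$, and set
\[
J_K=\{\ba:|\ba|=K,\ a_i\geq K/10\text{ for all }i\}.
\]
The first $\alpha$ entries may be any integers in $[K/10,K/5]$, so $|J_K|\geq(K/20)^\alpha$. For $\sigma\in\{0,1\}^{J_K}$ define
\[
b_\sigma(\ba)=\begin{cases}1&\text{if }|\ba|>K,\\ \sigma_\ba&\text{if }\ba\in J_K,\\0&\text{otherwise.}\end{cases}
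\]
An element of $J_K$ is determined by its first $\alpha$ entries. We may thus view $\sigma$ as a function of these entries, extended by zero. Then
\[
b_\sigma(\ba)=\one\big\{[a_1+\dots+a_\alpha+\sigma(a_1,\dots,a_\alpha)]+a_{\alpha+1}>K\big\},
\]
and the term in square brackets is nondecreasing in each entry.

Let the $a_i$ be bounded nondecreasing functions of $\alpha+1$ \emph{active} pixels. For $\alpha=3$ these form a $2\times2$ block, and $b_\sigma$ is a single monotone function. For $\alpha=4$ we take a $2\times2$ block and one pixel of a sibling block. After rescaling the square bracket and $a_5$ to $[0,1]$, we obtain $b_\sigma$ as the function $f_v$ of a node of height two.

\begin{proof}[Proof of Theorem \ref{th1} b)]
Let $\kappa\in(0,e^{-20})$ be an absolute constant chosen below. Define $\Lambda\geq\alpha$ by $N\Lambda^\alpha e^{-\Lambda}=\kappa$. Then $\Lambda\geq\log(N/\kappa)\geq\max\{20,\log(N+1)\}$. Set
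\[
K=\big\lceil\max\{\Lambda,(n\Lambda)^{1/(\alpha+1)}\}\big\rceil,\qquad\gamma=\Lambda/K,
\]
so that $\rho_n/2\leq\gamma\leq1$. Quantise each pixel $x$ by $\min\{K+1,\lfloor-\log(1-x)/\gamma\rfloor\}$, and let $\ba(w)$ be the vector of the quantised active pixels of window $w$. Higher nodes can pass on the value of one child, so
\[
\eta_\sigma=\max_wb_\sigma(\ba(w))\in\M.
\]
The variables $-\log(1-X_{i,j})$ are independent and standard exponential. Hence, for every $\ba\in J_K$,
\[
\PROB\{\ba(w)=\ba\}=r:=(1-e^{-\gamma})^{\alpha+1}e^{-\Lambda}.
\]
From $\gamma/2\leq1-e^{-\gamma}\leq\gamma$ we obtain
\begin{equation}\label{mass}
\frac{\kappa\gamma}{32K^\alpha}\leq Nr\leq\frac{\kappa\gamma}{K^\alpha}=\frac{\kappa\Lambda}{K^{\alpha+1}}\leq\frac1{2n}.
\end{equation}
A change of $\sigma_\ba$ matters only if $\ba(w)=\ba$ for some $w$, which has probability at most $Nr\leq1/(2n)$.

Let $E_\ba$ be the set of images in which one window $w$ has $\ba(w)=\ba$ and all others have $|\ba(w')|<K$. These sets are disjoint, and $\eta_\sigma=\sigma_\ba$ on $E_\ba$. To bound their probability, condition on $\ba(w)=\ba$, and let $\Gamma$ be a sum of $\alpha+1$ independent standard exponential variables. If $w'$ shares no active pixel with $w$, then $|\ba(w')|\geq K$ has conditional probability at most
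\[
\PROB\{\Gamma\geq\Lambda\}\leq e\Lambda^\alpha e^{-\Lambda}=e\kappa/N.
\]
At most $20$ windows $w'\neq w$ share an active pixel with $w$. For each of them some active pixel of $w$ is not active in $w'$, so the shared pixels contribute at most $9K/10$ to $|\ba(w')|$. The conditional probability of $|\ba(w')|\geq K$ is then at most $\PROB\{\Gamma\geq\Lambda/10\}$.

Choose $\kappa$ so small that $e\kappa+20\,\PROB\{\Gamma\geq\log(1/\kappa)/10\}\leq1/2$. Summing over $w$ gives $\PROB_\bX(E_\ba)\geq Nr/2$, and by \eqref{mass}
\[
\sum_{\ba\in J_K}\PROB_\bX(E_\ba)\geq\Big(\frac K{20}\Big)^\alpha\frac{\kappa\gamma}{64K^\alpha}\geq c_{11}\rho_n.
\]
Lemma \ref{assouad} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2} b)]
There are $M=D/16$ nodes of height two. Let $K\geq20M$ and quantise pixels by $\lfloor Kx\rfloor$. Give the $i$-th of these nodes its own vector $\ba(i)$ of five quantised active pixels and its own $\sigma^{(i)}\in\{0,1\}^{J_K}$. Put $b_i=b_{\sigma^{(i)}}(\ba(i))$ and
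\[
\eta_\sigma=\one\{b_1+\dots+b_M>t\},
\]
where $t$ is a mode of the binomial distribution with $M-1$ trials and success probability $\PROB\{|\ba(1)|>K\mid|\ba(1)|\neq K\}$. Higher nodes can average their children, so $\eta_\sigma\in\M$. By Chebyshev's inequality, at most $3\sqrt M$ integers carry binomial mass at least $3/4$. Hence the mode has mass at least $1/(4\sqrt M)$.

For $\ba\in J_K$ let $E_{i,\ba}$ be the set where $\ba(i)=\ba$, no other node has sum $K$, and exactly $t$ other nodes have sum greater than $K$. These sets are disjoint, and $\eta_\sigma=\sigma^{(i)}_\ba$ on $E_{i,\ba}$. Since $\PROB\{|\ba(1)|=K\}\leq1/K$,
\[
\PROB_\bX(E_{i,\ba})\geq K^{-5}\cdot\Big(1-\frac1K\Big)^{M-1}\cdot\frac1{4\sqrt M}\geq\frac1{8K^5\sqrt M}.
\]
A change of $\sigma_\ba^{(i)}$ matters only if $\ba(i)=\ba$ and $\sum_{j\neq i}b_j=t$. We have $b_j=0$ if its active pixels are all below $1/5$, and $b_j=1$ if they are all above $1/2$. So for every $\sigma$ the $b_j$ are independent with means $p_j\in[5^{-5},1-5^{-5}]$. Fourier inversion gives
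\[
\PROB\Big\{\sum_{j\neq i}b_j=t\Big\}\leq\frac1{2\pi}\int_{-\pi}^\pi\exp\Big(-2\sum_{j\neq i}p_j(1-p_j)\sin^2\frac u2\Big)du\leq\frac{c_{12}}{\sqrt M}.
\]
Now take $K=\lceil c_{13}(n/\sqrt M)^{1/5}\rceil$ with $c_{13}=\max\{20,(2c_{12})^{1/5}\}$. Then $c_{12}/(K^5\sqrt M)\leq1/(2n)$, and $n\geq D^6$ ensures $K\geq20M$. Lemma \ref{assouad} applies, and
\[
\sum_{i,\ba}\PROB_\bX(E_{i,\ba})\geq\frac{\sqrt M}{8\cdot20^4K}\geq c_{14}\Big(\frac{D^3}n\Big)^{1/5}.\qedhere
\]
\end{proof}

The remaining proofs use the following normalisation. If $g_v$ is nonincreasing in its $i$-th argument, we reflect this argument and replace $f_{vi}$ by $1-f_{vi}$. Working from the root downwards leaves $f$ unchanged and achieves that
\begin{equation}\label{normal}
\text{all }g_v\text{ are nondecreasing, and }f_v(\bx)\text{ is }x_v\text{ or }1-x_v\text{ at each leaf.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th3}]
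The first inequality is the standard plug-in bound (Devroye, Gy\"orfi and Lugosi (1996), Theorem 2.2). Let $\eta_v(\bX)$ be the conditional expectation of $\eta(\bX)$ given the pixels of block $v$. By \eqref{normal} and independence, $\eta_v$ is a nondecreasing function of $f_v$. Let $e_k$ be the maximum of $\EXP|\hat u_v(\bX)-\eta_v(\bX)|$ over the nodes of height $k\geq1$, and set $e_0=0$.

Fix $v$ of height $k$ and condition on the first $k-1$ subsamples. Let $\bar\eta_v$ be the average of $\eta_v$ over the cells which define $\hat u_v$. Obtain $\bX'$ from $\bX$ by redrawing each block $vi$ independently, conditionally on its value of $\lfloor K\hat u_{vi}\rfloor$. The cells are product sets, so $\bar\eta_v(\bX)=\EXP\{\eta_v(\bX')|\bX\}$.

We pass from $\bX$ to $\bX'$ one block at a time. When block $vi$ is exchanged, the direction in which $\eta_v$ changes is determined by $f_{vi}(\bX')-f_{vi}(\bX)$. The other three blocks are uniform and independent of both versions of block $vi$. Integration over them therefore commutes with the absolute value, and
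\[
\EXP|\eta_v(\bX)-\bar\eta_v(\bX)|\leq\EXP|\eta_v(\bX)-\eta_v(\bX')|\leq\sum_{i=1}^4\EXP|\eta_{vi}(\bX)-\eta_{vi}(\bX')|.
\]
For $k=1$ each term is at most $1/K$, because $\eta_{vi}$ is a monotone function of one pixel with values in $[0,1]$. For $k\geq2$ we use $|\hat u_{vi}(\bX)-\hat u_{vi}(\bX')|\leq1/K$. After averaging over the data, each term is then at most $2e_{k-1}+1/K$.

In a cell containing $Z$ observations, the conditional mean squared error of $\hat u_v$ for $\bar\eta_v$ is at most $1/(Z+1)$. If the cell has probability $q$, then $\EXP\{1/(Z+1)\}\leq1/(n'q)$. There are at most $(K+1)^4$ cells, so $\EXP|\hat u_v(\bX)-\bar\eta_v(\bX)|\leq(K+1)^2/\sqrt{n'}$. Altogether
\[
e_k\leq8e_{k-1}+\frac4K+\frac{(K+1)^2}{\sqrt{n'}}\leq8e_{k-1}+13\,(n')^{-1/6}.
\]
The claim follows from $8^l=D^{3/2}$, $n'\geq n/(2l)$ and $\eta_{\mathrm{root}}=\eta$.
\end{proof}

\subsection{Proofs of Section 4}
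For distributions on $[0,1]$ we write $Q\preceq P$ if $Q((s,1])\leq P((s,1])$ for all $s\in[0,1)$. The Hellinger distance is given by $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric, it does not increase under measurable maps, it bounds $|P(S)-Q(S)|$ for every Borel set $S$, and its square is subadditive over products (cf.\ Tsybakov (2009), Section 2.4). The following rounding lemma allows $P$ to have atoms.

\begin{lemma}\label{round}
Let $P$ be a distribution on $[0,1]$ and let $1=\tau_0>\dots>\tau_K=0$. There are nondecreasing maps $R^\pm:[0,1]\to[0,1]$ with at most $K+1$ values and $R^-(z)\leq z\leq R^+(z)$ such that the following holds.

\noindent\textbf{a)} For every $s\in[0,1)$ there is a $j\in\{0,\dots,K-1\}$ with
\[
\tau_{j+1}\leq P(R^->s)\leq P((s,1])\leq P(R^+>s)\leq\tau_j.
\]
\textbf{b)} Let $\tau_{j-1}-\tau_j=\omega_j:=\frac2{K+1}\sin^2\frac{\pi j}{K+1}$ for $j=1,\dots,K$. Then there are distributions $P^\pm$ on $[0,1]$ with $d_H(P^\pm,P)\leq\pi/K$ and
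\[
P^-\preceq P\circ(R^-)^{-1},\qquad P\circ(R^+)^{-1}\preceq P^+.
\]
\end{lemma}

\begin{proof}
Put $T(s)=P((s,1])$. Let $z(u)=\min\{s\in[0,1]:T(s)\leq u\}$ for $u\in(0,1]$, and $z(0)=1$. For $u>0$ we have $z(u)>s$ if and only if $u<T(s)$. So $z(V)$ has distribution $P$ if $V$ is uniform on $[0,1]$. The points $z_j=z(\tau_j)$ satisfy $0=z_0\leq\dots\leq z_K=1$. Let $R^-$ and $R^+$ round down and up to these points.

\textbf{a)} Choose $j$ with $z_j\leq s<z_{j+1}$. Then $\{R^+>s\}=(z_j,1]$ has mass at most $\tau_j$, and $\{R^->s\}=[z_{j+1},1]$ has mass $\lim_{s'\uparrow z_{j+1}}T(s')\geq\tau_{j+1}$.

\textbf{b)} The $\omega_j$ sum to one and are the lengths of the intervals $I_j=(\tau_j,\tau_{j-1})$. Let $V^+$ have mass $\omega_j$ spread uniformly over $I_{j+1}$ for $j<K$, and mass $\omega_K$ at $0$. Let $V^-$ have mass $\omega_j$ spread uniformly over $I_{j-1}$ for $j>1$, and mass $\omega_1$ at $1$. Let $P^\pm$ be the distribution of $z(V^\pm)$. For $s$ and $j$ as in a),
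\[
P^+((s,1])\geq\PROB\{V^+\leq\tau_{j+1}\}=\tau_j,\qquad
P^-((s,1])\leq\PROB\{V^-<\tau_j\}=\tau_{j+1}.
\]
Together with a) this proves both order relations. With $\omega_0=\omega_{K+1}=0$, the squared Hellinger distance between the distributions of $V^\pm$ and $V$ is
\[
\sum_{j=0}^K(\sqrt{\omega_{j+1}}-\sqrt{\omega_j})^2=4\sin^2\frac\pi{2(K+1)}\leq\frac{\pi^2}{K^2}.
\]
Applying the map $z$ does not increase it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{brackets}]
\emph{Construction.} Let $U=\{f>t\}$ and assume \eqref{normal}. The levels $\tau_j$ are specified below. At a leaf set $f_v^\pm=R^\pm(f_v)$, with the maps of Lemma \ref{round} for the uniform distribution. At an inner node set
\[
Z_v^\pm=g_v(f_{v1}^\pm,\dots,f_{v4}^\pm).
\]
If $v$ is not the root, put $f_v^\pm=R_v^\pm(Z_v^\pm)$, where $R_v^+$ and $R_v^-$ come from Lemma \ref{round} for distributions specified below. By induction, $f_v^-\leq f_v\leq f_v^+$ everywhere. So the sets $U^\pm=\{Z_{\mathrm{root}}^\pm>t\}$ satisfy $U^-\subseteq U\subseteq U^+$.

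\emph{Counting.} Number the rounding points of each node by $0,\dots,K$ in increasing order, and represent a repeated point by its smallest index. Each of $U^-$ and $U^+$ is then determined by the following data, in which the real values of the $g_v$ do not occur:
\begin{itemize}
\item the choice between $x_v$ and $1-x_v$ at each leaf;
\item a nondecreasing map $\{0,\dots,K\}^4\to\{0,\dots,K\}$ for each inner node other than the root;
\item an upper set in $\{0,\dots,K\}^4$ for the root.
\end{itemize}
There are at most $4^{K+1}$ nondecreasing sequences of length $K+1$ in $\{0,\dots,K+1\}$. Applying this along all lines parallel to one axis, we find at most $4^{(K+1)^4}$ maps for each node. An upper set is determined by the sizes of its fibres, which form a nondecreasing map on $\{0,\dots,K\}^3$. So there are at most $4^{(K+1)^3}$ upper sets. For $l=1$ the root is the only inner node. In all cases at most $\exp(c_6DK^\alpha)$ pairs $(U^-,U^+)$ occur.

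\textbf{a)} Put $\theta=(N+1)^{1/K}$ and $\tau_j=(\theta^{K-j}-1)/N$, so that $\tau_j+1/N=\theta\cdot(\tau_{j+1}+1/N)$. Choose $R_v^+$ for the distribution of $Z_v^+$ under $\mu$, and $R_v^-$ for that of $Z_v^-$. Call a pair $(Z^-,Z^+)$ \emph{$k$-close} if
\begin{equation}\label{close}
\mu(Z^+\in S)+\frac1N\leq\theta^k\Big(\mu(Z^-\in S)+\frac1N\Big)
\end{equation}
for all upper sets $S\subseteq[0,1]$. By taking limits, it suffices to check this for $S=(s,1]$ with $s\in[0,1)$. Lemma \ref{round} a) shows that $(f_v^-,f_v^+)$ is $1$-close at each leaf.

Suppose that $(f_{vi}^-,f_{vi}^+)$ is $k_i$-close for $i=1,\dots,4$. Replace the arguments $f_{vi}^-$ of $g_v$ by $f_{vi}^+$, one at a time. In step $i$ the other three arguments are independent of block $vi$. Given their values, the set of values of the $i$-th argument for which $g_v\in S$ is an upper set. We apply \eqref{close} to this set and integrate. Thus step $i$ multiplies $\mu(g_v\in S)+1/N$ by at most $\theta^{k_i}$, and $(Z_v^-,Z_v^+)$ is $(k_1+\dots+k_4)$-close.

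By Lemma \ref{round} a), the two roundings at $v$ add at most $2$ to the exponent. At the root the exponent is therefore at most $D+2(D-1)/3\leq2D$, which proves a).

\textbf{b)} Use the levels of Lemma \ref{round} b). For each node $v$ of height $k<l$ we construct distributions $P_v$ and $Q_v$ with
\[
Q_v\preceq\mu\circ(f_v^-)^{-1},\qquad\mu\circ(f_v^+)^{-1}\preceq P_v,\qquad d_H(P_v,Q_v)\leq h_k:=(2^{k+1}-1)\frac{2\pi}K.
\]
For leaves Lemma \ref{round} b) provides them.

For an inner node $v$ of height $k\leq l$, let $P$ and $Q$ be the images of $\bigotimes_iP_{vi}$ and $\bigotimes_iQ_{vi}$ under $g_v$. The four blocks are independent and $g_v$ is nondecreasing. Coupling each coordinate through its quantile function therefore gives
\begin{equation}\label{hell}
Q\preceq\mu\circ(Z_v^-)^{-1},\qquad\mu\circ(Z_v^+)^{-1}\preceq P.
\end{equation}
Subadditivity yields $d_H(P,Q)\leq(4h_{k-1}^2)^{1/2}=2h_{k-1}$.

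If $k<l$, choose $R_v^+$ for $P$ and $R_v^-$ for $Q$, and set $P_v=P^+$ and $Q_v=Q^-$. The rounding maps are nondecreasing, so \eqref{hell} and Lemma \ref{round} b) give the required order relations. The triangle inequality gives $d_H(P_v,Q_v)\leq2h_{k-1}+2\pi/K=h_k$.

At the root, \eqref{hell} implies
\[
\mu(U^+)-\mu(U^-)\leq d_H(P,Q)\leq2h_{l-1}\leq\frac{4\pi\sqrt D}K.\qedhere
\]
\end{proof}

\subsection{Proofs of Section 5}
\begin{proof}[Proof of Lemma \ref{chain}]
Put $\rho=(B/n)^{1/(\alpha+1)}$. We may assume $\rho\leq1$ and choose $k^*\in\N_0$ with $\rho\leq2^{-k^*}<2\rho$. Fix $y$, and let $\nu_n(C)$ be the difference inside the absolute value in the definition of $\Delta_n$. For $C\in\mathcal C$ let $C_k$ be the upper set of a bracket of width at most $2^{-k}$ containing $C$, and let $C_0$ be the whole space. Then
\[
\nu_n(C)\leq2^{-k^*}+\nu_n(C_0)+\sum_{k=1}^{k^*}\big(\nu_n(C_k)-\nu_n(C_{k-1})\big),
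\]
and $\EXP|\nu_n(C_0)|\leq n^{-1/2}\leq\rho$.

The $k$-th increment is a centred average of independent variables which, before centring, are bounded by one and have second moment at most $3\cdot2^{-k}$. As $C$ varies, at most $\exp(2B2^{k\alpha})$ pairs $(C_k,C_{k-1})$ occur. By the maximal form of Bernstein's inequality (van der Vaart (1998), Lemma 19.33), the expected maximum of the absolute value of this increment is at most
\[
c_{15}\cdot\Big(\sqrt{B2^{k(\alpha-1)}/n}+B2^{k\alpha}/n\Big).
\]
Both terms in the brackets grow geometrically in $k$ and are at most $\rho$ for $k=k^*$. Hence $\EXP\sup_C(\nu_n(C))_+\leq c_{16}\rho$. The same argument with the lower sets and $C_0=\emptyset$ bounds $-\nu_n$. Summing over $y$ completes the proof.
\end{proof}

\end{document}
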